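# A SHORT PROOF OF THE ERROR BOUND FOR LINE DECOMPOSITION IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line decomposition algorithm of Soriano, Mitkovski, and Wiecek collects efficient points on parallel lines drawn through a grid in a hypercube. Their main theorem bounds the Hausdorff distance between these points and the efficient points on all lines of the same direction. We give a short proof based on rounding to the grid and Taylor's formula. For twice continuously differentiable objectives with positive definite Hessians, the bound is linear in the mesh size, with an explicit constant that is independent of the direction. For twice continuously differentiable objectives that are only strictly convex, the error tends to zero uniformly in the direction, and the published inequality holds with a constant that may depend on the mesh. An example shows that this dependence cannot be removed.

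**Keywords.** Bregman distance; Efficient set; Error bound; Line decomposition.

**2020 Mathematics Subject Classification.** 90C29, 90C25.

## 1. INTRODUCTION

A multiobjective optimization problem (MOP) becomes much easier when its feasible set is a line segment. Line decomposition exploits this by finding the efficient points on many parallel segments and intersecting the results obtained for different directions. The theory is developed in [1], and an algorithm for strictly convex MOPs on a hypercube is given in [2]. Since the algorithm visits only the lines that meet a finite grid, one needs to know how much is lost in each direction. The main result of [2], Theorem 4.1, bounds this loss by a constant times the mesh size times a factor depending on the direction.

The proof in [2] follows a segment as it is translated across the hypercube. It estimates the motion of the endpoints, verifies a constraint qualification, applies a sensitivity theorem for nonlinear programs [3], and passes from minimizers to efficient sets through a characterization from [4]. We are not aware of another proof. Elementary sensitivity estimates, such as [5, Lemma B.6], treat one objective on a fixed feasible set, so the moving endpoints and the multiple objectives would still require separate arguments.

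Our aim is a proof that needs none of these steps. We round an efficient point $z$ to the nearest grid point $g$, and move from $g$ to an efficient point $w$ on its line without increasing any objective. Since $g$ lies on every face of the hypercube that contains $z$, the direction $w-g$ is also feasible at $z$. Hence some objective does not decrease to first order at $z$ in that direction, and Taylor's formula for this objective places $w$ close to $z$.

The ingredients are classical. Bounding a discrete solution by means of a nearby competitor and an optimality condition is the idea behind Céa's lemma [6] and its extension to variational inequalities [7]. We measure distance as in Bregman [8], find a dominating efficient point by minimizing the sum of the objectives as in [9], and use the absence of a common descent direction at an efficient point [10]. What we add is their combination with rounding. All facts needed beyond elementary calculus and convexity are proved below.

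The hypotheses require some care. In [2], the theorem assumes strict convexity and twice continuous differentiability, and its constant is chosen after the mesh. A rate of convergence requires a constant independent of the mesh, and the proof in [2] seeks one through its Proposition 4.4, which additionally assumes positive definite Hessians. We prove both the printed statement and the mesh-independent statement under that additional assumption. We also show that the latter is false under the printed hypotheses alone.

Section 2 fixes the notation and states the theorem of [2]. The proof occupies Section 3. Two examples in Section 4 show the limits of the result, and Section 5 contains closing remarks.

## 2. PRELIMINARIES

We recall efficiency, define the sets to be compared, and record a form of Taylor's formula.

**2.1. Multiobjective optimization.** Let $X=[l,u]^n$ with $l<u$, let $p\ge 1$, and write $[p]=\{1,\dots,p\}$. We consider the MOP
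$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in X.$$
The notation $f(y)\leqq f(x)$ means that $f_r(y)\le f_r(x)$ for all $r\in[p]$. If also $f(y)\ne f(x)$, then $y$ *dominates* $x$. For $A\subseteq X$, the *efficient set* $\mathscr E(A)$ consists of the points of $A$ that no point of $A$ dominates. We call $f$ strictly convex if each $f_r$ is strictly convex. Smoothness on $X$ is understood up to the boundary.

**2.2. Line decomposition.** For $m\ge2$, define the mesh size and the grid by
$$h:=\frac{u-l}{m-1},\qquad X^m:=\{l,\,l+h,\,\dots,\,u\}^n .$$
For a unit vector $d\in\mathbb S^{n-1}$, let $X(d,x):=\{x+\alpha d:\alpha\in\mathbb R\}\cap X$, and put
$$U(d):=\bigcup_{x\in X}\mathscr E(X(d,x)),\qquad U_m(d):=\bigcup_{x\in X^m}\mathscr E(X(d,x)).$$
In [2], these unions are indexed by the orthogonal projections of $X$ and $X^m$ onto $d^\perp$. A point and its projection determine the same line, so the sets are the same.

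The *error* $e_m(d)$ is the Hausdorff distance between $U_m(d)$ and $U(d)$ in the Euclidean norm. Because $U_m(d)\subseteq U(d)$,
$$e_m(d)=\sup_{z\in U(d)}\ \inf_{w\in U_m(d)}\|w-z\|. \tag{2.1}$$

In this notation, [2, Theorem 4.1] asserts the following. If $f$ is strictly convex and twice continuously differentiable, $m\ge2$, and $d\in\mathbb S^{n-1}$, then for some $C>0$,
$$e_m(d)\le C\sqrt2\,h\,\max\left\{\frac1{|d_i|}:d_i\ne0\right\}. \tag{2.2}$$

**2.3. Bregman distance.** For continuously differentiable $f$ and $y,z\in X$, let
$$D_r(y,z):=f_r(y)-f_r(z)-\nabla f_r(z)^T(y-z).$$
This function is continuous. If $f_r$ is strictly convex, then $D_r(y,z)>0$ whenever $y\ne z$.

For twice continuously differentiable $f$, let $\mu$ and $L$ be the smallest and largest eigenvalues of the matrices $\nabla^2f_r(x)$ over all $x\in X$ and $r\in[p]$. Both are attained by compactness, so $\mu>0$ exactly when all these matrices are positive definite. Taylor's formula gives
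$$\frac\mu2\|y-z\|^2\le D_r(y,z)\le\frac L2\|y-z\|^2. \tag{2.3}$$

## 3. ERROR ANALYSIS

Proposition 3.1 shows that, in the Bregman distance of some objective, $U_m(d)$ approximates a point of $U(d)$ at least as well as the nearest grid point does. It does not require convexity.

**Proposition 3.1.** *Let $f$ be continuously differentiable on $X=[l,u]^n$, and let $m\ge2$, $d\in\mathbb S^{n-1}$, and $z\in U(d)$. Let $g\in X^m$ be obtained by rounding each coordinate of $z$ to a nearest grid value. Then there exist $w\in U_m(d)$ and $r\in[p]$ such that*
$$D_r(w,z)\le D_r(g,z).$$

*Proof.* Let $w$ minimize $f_1+\dots+f_p$ over the nonempty compact set
$$\{y\in X(d,g): f(y)\leqq f(g)\}.$$
A point of $X(d,g)$ dominating $w$ would belong to this set and have a smaller sum. Hence $w\in\mathscr E(X(d,g))\subseteq U_m(d)$.

Put $v:=w-g$, which is a multiple of $d$. If $z_i=l$, then $g_i=l$ and so $v_i\ge0$. If $z_i=u$, then $g_i=u$ and so $v_i\le0$. Therefore $z+tv\in X(d,z)$ for all small $t>0$. Since $z$ is efficient on $X(d,z)$, the derivatives $\nabla f_r(z)^Tv$ cannot all be negative. Choosing $r$ with $\nabla f_r(z)^Tv\ge0$, we obtain
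$$D_r(w,z)-D_r(g,z)=f_r(w)-f_r(g)-\nabla f_r(z)^Tv\le0. \qquad\square$$

The error bound follows by combining this comparison with (2.3).

**Theorem 3.1.** *Let $f$ be strictly convex and twice continuously differentiable on $X=[l,u]^n$.*

(i) *If every $\nabla^2 f_r$ is positive definite on $X$, then for all $m\ge2$ and $d\in\mathbb S^{n-1}$,*
$$e_m(d)\le\frac12\sqrt{\frac{nL}{\mu}}\;h .$$
*In particular, (2.2) holds with $C=\sqrt{nL/(8\mu)}$, which is independent of $m$ and $d$.*

(ii) *Without any assumption of positive definiteness, $\varepsilon_m:=\sup_{d\in\mathbb S^{n-1}} e_m(d)$ is finite and tends to zero as $m\to\infty$. Inequality (2.2) holds with $C=1+\varepsilon_m/h$, which is independent of $d$.*

*Proof.* Let $z\in U(d)$, and take $g$, $w$, and $r$ from Proposition 3.1. Each coordinate of $g-z$ has absolute value at most $h/2$, so (2.3) yields
$$\frac\mu2\|w-z\|^2\le D_r(w,z)\le D_r(g,z)\le\frac L2\|g-z\|^2\le\frac{nLh^2}{8}. \tag{3.1}$$
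If $\mu>0$, then (3.1) and (2.1) give the bound in (i).

For (ii), fix $\varepsilon>0$. By strict convexity and compactness, there is $\delta>0$ such that $D_s(y,x)\ge\delta$ for all $s\in[p]$ and all $x,y\in X$ with $\|y-x\|\ge\varepsilon$. Once $nLh^2/8<\delta$, inequality (3.1) forces $\|w-z\|<\varepsilon$, whatever $d$ and $z$ are. Thus $\varepsilon_m\to0$. Each $\varepsilon_m$ is finite because it is at most the diameter of $X$.

Finally, $\max\{1/|d_i|:d_i\ne0\}\ge1$ for every unit vector $d$, so the stated values of $C$ satisfy (2.2). $\square$

Part (ii) contains [2, Theorem 4.1] exactly as printed. When $C$ may depend on $m$, inequality (2.2) expresses only that the error is finite. The substantive conclusions are therefore the rate in (i) and the uniform convergence in (ii).

The direction factor in (2.2) is unbounded on $\mathbb S^{n-1}$ for $n\ge2$, and it is absent from (i). It arises in [2] because the endpoint of a segment nearly parallel to a face moves quickly when the segment is translated. Our proof never compares endpoints, since it chooses the neighboring line according to the point $z$.

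## 4. EXAMPLES

The first example shows that the factor $\frac12\sqrt n$ in Theorem 3.1(i) is asymptotically the best possible as $n\to\infty$.

**Example 4.1.** Let $X=[0,1]^n$, $d=(0,\dots,0,1)$, and $f_r(x)=\|x\|^2$ for all $r\in[p]$, so that $L=\mu$. Then $U(d)=[0,1]^{n-1}\times\{0\}$, and $U_m(d)$ consists of the grid points of this face. Hence $e_m(d)=\frac12\sqrt{n-1}\,h$, while the theorem gives $\frac12\sqrt n\,h$.

The second example shows that positive definiteness cannot be omitted from (i), even for a fixed direction and real analytic objectives.

**Example 4.2.** Let $X=[0,1]^2$ and $d=(0,1)$, fix an integer $k\ge2$, and define
$$f_r(x)=\frac{x_1^2}{1+x_2}+x_2^{2k}+rx_1,\qquad r\in[p].$$
For $v\in\mathbb R^2$,
$$v^T\nabla^2f_r(x)\,v=\frac{2}{1+x_2}\left(v_1-\frac{x_1v_2}{1+x_2}\right)^2+2k(2k-1)\,x_2^{2k-2}v_2^2 .$$
Along any segment in $X$ with direction $v\ne0$, this quantity is nonnegative and vanishes at no more than one point. Hence $f$ is strictly convex, although its Hessians are singular where $x_2=0$.

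On a vertical segment the objectives differ by constants, so the efficient set consists of their common minimizer. The derivative $\partial f_r/\partial x_2$ vanishes at $x\in X$ exactly when $x_1=\gamma(x_2)$, where
$$\gamma(t):=\sqrt{2k}\;t^{\,k-1/2}(1+t).$$
The function $\gamma$ is continuous and strictly increasing on $[0,1]$, with $\gamma(0)=0$ and $\gamma(1)>1$. Thus
$$U(d)=\{(\gamma(t),t):0\le t\le\gamma^{-1}(1)\}.$$

Let $\tau:=\gamma^{-1}(h)$. Every point of $U_m(d)$ has second coordinate either $0$ or at least $\tau$. The point $(\gamma(\tau/2),\tau/2)\in U(d)$ is therefore at distance at least $\tau/2$ from $U_m(d)$. Since $h^2=\gamma(\tau)^2\le8k\,\tau^{2k-1}$, we conclude that
$$e_m(d)\ge\frac12\left(\frac{h^2}{8k}\right)^{1/(2k-1)}.$$

For $k=2$, this reads $e_m(d)\ge\frac12(h/4)^{2/3}$, so no constant independent of $m$ satisfies (2.2). Since $k$ is arbitrary, there is no exponent $\theta>0$ for which $e_m(d)=O(h^\theta)$ holds for all strictly convex, twice continuously differentiable objectives.

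## 5. CONCLUSION

We derived the error bound of [2] from one comparison between an efficient point and its rounding to the grid. For twice continuously differentiable objectives on a hypercube, strict convexity gives convergence uniformly in the direction. Positive definite Hessians give the bound $\frac12\sqrt{nL/\mu}\,h$, and Example 4.2 shows that strict convexity alone does not give a linear rate.

The explicit constant also provides a tolerance for the intersection step of the algorithm. Since $\mathscr E(X)\subseteq U(d)$ for every $d$, under the hypotheses of Theorem 3.1(i) each efficient point of the MOP lies within $\frac12\sqrt{nL/\mu}\,h$ of every set $U_m(d)$. As in [2], our estimates concern one direction at a time. We do not bound how far a point close to $U_m(d)$ for finitely many directions can be from $\mathscr E(X)$.

## REFERENCES

[1] E. Soriano, M. Mitkovski, M.M. Wiecek, Decision space decomposition for multiobjective optimization, Optimization Online, https://optimization-online.org/?p=29670.

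[2] E. Soriano, M. Mitkovski, M.M. Wiecek, A line decomposition algorithm for multiobjective optimization, J. Appl. Numer. Optim. 7 (2025), 421-458.

[3] I. Subotić, A. Hauswirth, F. Dörfler, Quantitative sensitivity bounds for nonlinear programming and time-varying optimization, IEEE Trans. Automat. Control 67 (2022), 2829-2842.

[4] D.A.G. Vieira, R.H.C. Takahashi, R.R. Saldanha, Multicriteria optimization with a multiobjective golden section line search, Math. Program. 131 (2012), 131-161.

[5] J. Mairal, Optimization with first-order surrogate functions, Proceedings of the 30th International Conference on Machine Learning, 2013, arXiv:1305.3120.

[6] J. Céa, Approximation variationnelle des problèmes aux limites, Ann. Inst. Fourier 14 (1964), 345-444.

[7] R.S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974), 963-971.

[8] L.M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Comput. Math. Math. Phys. 7 (1967), 200-217.

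[9] H.P. Benson, Existence of efficient solutions for vector maximization problems, J. Optim. Theory Appl. 26 (1978), 569-580.

[10] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479-494.
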